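# Duality and hidden convexity in classes of nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma$ be a family of continuous functions, one of which is an inf-compact function of a single variable. We study all the problems

$$\mathrm P\mapsto\inf_x\{F_0(x)\mid F_i(x)\le b_i,\ i=1,\dots,m\}$$

in which each $F_i$ is a nonnegative combination of members of $\Gamma$, applied to any of the variables. We characterize the families for which no strictly feasible problem of this kind has a Lagrangian duality gap. If the variables are scalar and $\Gamma$ distinguishes their values, this happens exactly when, after unneeded values are discarded, one increasing substitution $x_j=\varphi(u_j)$ makes every member of $\Gamma$ convex. For vector variables the substitution is replaced by a system of curves, possibly discontinuous, along which all members are jointly convex. For finitely many rational polynomials on a cube, feasibility to within $\epsilon$ can be decided in time polynomial in the input size and $1/\epsilon$ if there is never a gap, and is NP-hard otherwise. In the scalar case, for homogeneous functions of a common degree, $\varphi$ can be taken to be a power on each half-line.

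**Contents**

1. Introduction
2. Classes without a duality gap
3. The homogeneous case

References

Appendices A–D: Proofs

## 1 Introduction

Consider a nonlinear program with continuous data, whose variables $x_1,\dots,x_n$ range over a closed set $X\subseteq\mathbb R^d$,

$$\mathrm P\mapsto\inf_{x\in X^n}\{F_0(x)\mid F_i(x)\le b_i,\ i=1,\dots,m\},\tag{1}$$

together with its Lagrangian dual

$$\mathrm D\mapsto\sup_{\lambda\ge0}\ \inf_{x\in X^n}\Big\{F_0(x)+\sum_{i=1}^m\lambda_i[F_i(x)-b_i]\Big\}.\tag{2}$$

Lasserre [14] interprets D as the dual of a randomized version of P, in which the point $x$ is replaced by a probability measure. A duality gap appears when some measure does better than every point. For convex data, Jensen's inequality says that the barycenter is as good as the measure. He singles out the problem of identifying the other situations in which a zero gap is guaranteed.

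Many such situations are known. Geometric programs become convex under $x_j=e^{u_j}$ (see [8]). Quadratic forms with nonpositive off-diagonal entries (see [12]) do not increase when each $x_j$ is replaced by $|x_j|$, and they then become convex under $x_j=\sqrt{u_j}$. Other sufficient conditions use general substitutions, arcs, geodesics or topology (see e.g. [1], [4], [6], [15], [16] and the survey [19]). Convexity of the set of attainable bounds, that is, Fan's convexlike property, also suffices [9], [11], but it does not describe the functions concerned.

The purpose of this paper is to prove a converse: a guaranteed zero gap *forces* hidden convexity. No such statement can hold for an isolated problem, since there is no gap whenever an unconstrained minimizer happens to be feasible. But the guarantees for convex programs, geometric programs and the quadratic programs above concern whole classes. One has a stock $\Gamma$ of functions, and may apply them to any variables and add them with nonnegative weights. We treat every class of this kind, assuming that $\Gamma$ contains an inf-compact function of one variable. This is no restriction when $X$ is compact. No differentiability is assumed.

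For scalar variables whose values $\Gamma$ distinguishes, the two examples above turn out to show the only possible mechanism (Theorem 2). If the class has no duality gaps, then every variable can be moved into a fixed interval without loss. On that interval a single change of variable makes all the problems convex. For vector variables this is false, and the correct statement is joint convexity along a system of curves (Theorem 1). For finite families of rational polynomials on a cube, the same property separates tractable from NP-hard approximate feasibility problems (Theorem 4). Finally, for homogeneous functions of scalar variables, the change of variable is explicit up to four constants (Theorem 5).

Some of the tools come from other subjects. Classifying problems by their stock of functions, reducing to a core, and rounding linear programs by symmetric operations are standard for valued constraint satisfaction on finite domains (see [13], [18]). Bodirsky, Jonsson and von Oertzen [5] relate NP-hardness to nonconvexity when all linear constraints are available, which leaves no room for a change of variable. For the distance function of a metric space, Descombes and Lang [7] and Basso [2] improve a system of geodesics by discretization, fixed points and a limit. They obtain convexity when the parameters of two geodesics advance together. We follow that plan, but need convexity for all ratios of speeds, and we have neither a contraction nor a continuous mean. These two difficulties are overcome by a random walk with nearly self-similar steps and by randomized fixed points.

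## 2 Classes without a duality gap

Let $X\subseteq\mathbb R^d$ be nonempty and closed. Let $\Gamma$ be any family of continuous functions $f:X^k\to\mathbb R$, where $k\ge1$ depends on $f$. A *$\Gamma$-function* on $X^n$ is a finite sum

$$F(x)=\sum_j a_j f_j(x_{s_j}),\qquad a_j\ge0,\quad f_j\in\Gamma.\tag{3}$$

Here $x_s=(x_{s(1)},\dots,x_{s(k)})$ is any list of the variables, with repetitions allowed. We call $\Gamma$ *gap-free* if $\sup\mathrm D=\inf\mathrm P$ whenever $F_0,\dots,F_m$ are $\Gamma$-functions and P is strictly feasible. The numbers $n$ and $m$ are arbitrary, and the value $-\infty$ is allowed.

**Assumption A:** *$\Gamma$ contains a function $w:X\to\mathbb R$ whose sublevel sets are compact.*

If $X$ is compact one may always adjoin $w=0$.

Recall that a strictly feasible P has no gap if the set

$$U:=\{u\in\mathbb R^{m+1}\mid \text{for some }x\in X^n,\ F_i(x)\le u_i,\ i=0,\dots,m\}\tag{4}$$

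is convex. Indeed, for $c<\inf\mathrm P$, separate $(c,b)$ from $U$. The separating vector is nonnegative, and strict feasibility makes its entry of index $0$ positive. Dividing by this entry gives $\sup\mathrm D\ge c$.

### 2.1 The general case

Maps on $X$ act on tuples coordinatewise. For $A\subseteq X$, a map $r:A\to X$ is *improving* if $f(r(x))\le f(x)$ for all $f\in\Gamma$ and $x\in A^k$. If some improving map sends $X$ into $C$, then restricting the variables to $C$ changes neither $\inf\mathrm P$ nor $\sup\mathrm D$.

A *mean of order $N$* on $C\subseteq X$ is a map $\beta:C^N\to C$ such that $\beta(x,\dots,x)=x$ and Jensen's inequality holds:

$$f\big(\beta(x^1,\dots,x^N)\big)\le\frac1N\sum_{l=1}^Nf(x^l),\qquad f\in\Gamma,\quad x^1,\dots,x^N\in C^k.\tag{5}$$

It is *symmetric* if it does not depend on the order of its arguments.

**Theorem 1** *Under Assumption A the following are equivalent.*

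*(a) $\Gamma$ is gap-free.*

*(b) There are a closed set $C\subseteq X$ and an improving map $r:X\to C$ such that $C$ has a symmetric mean $\beta_N$ of every order $N$.*

*(c) There are a closed set $C\subseteq X$, an improving map $r:X\to C$, and curves $\gamma_{xy}:[0,1]\to C$ for $x,y\in C$, with $\gamma_{xy}(0)=x$, $\gamma_{xy}(1)=y$ and $\gamma_{xx}\equiv x$, such that*

$$(t_1,\dots,t_k)\mapsto f\big(\gamma_{x_1y_1}(t_1),\dots,\gamma_{x_ky_k}(t_k)\big)\tag{6}$$

*is convex on $[0,1]^k$ for every $f\in\Gamma$ and all $x_j,y_j\in C$.*

Suppose that (c) holds. For $x,y\in X^n$, the point $z$ with coordinates $z_j=\gamma_{r(x_j)r(y_j)}(t)$ satisfies $F(z)\le(1-t)F(x)+tF(y)$ for every $\Gamma$-function $F$. Hence (4) is convex, and (a) follows. The implications (a)⇒(b) and (b)⇒(c) are proved in Appendices A and B.

No continuity of $r$, $\beta_N$ or $\gamma_{xy}$ is asserted. For instance, a curve may jump between two points that $\Gamma$ cannot tell apart. The next condition excludes such pairs, and it makes the curves continuous on $(0,1)$ (see Appendix C).

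**Condition B:** *For any two distinct points $x,y\in X$, some $f\in\Gamma$ is not constant on $\{x,y\}^k$.*

### 2.2 The scalar case

When $d=1$, Condition B holds if $\Gamma$ contains, for example, a strictly monotone function of one variable, or the function $(x,y)\mapsto-xy$.

**Theorem 2** *Let $X\subseteq\mathbb R$, and suppose that Assumption A and Condition B hold. Then $\Gamma$ is gap-free if and only if there are an interval $I$ (possibly a point), a continuous strictly increasing map $\varphi:I\to X$, and a map $\rho:X\to I$ such that*

$$f\big(\varphi(u_1),\dots,\varphi(u_k)\big)\text{ is convex on }I^k\text{ for all }f\in\Gamma,\qquad \varphi\circ\rho\text{ is improving}.\tag{7}$$

Any two maps satisfying (7) make (4) convex, so the condition is sufficient. Necessity is proved in Appendix C.

Thus every problem (1) built from such a gap-free family is equivalent to the convex program

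$$\inf_{u\in I^n}\{F_0(\varphi(u))\mid F_i(\varphi(u))\le b_i,\ i=1,\dots,m\}.$$

The maps $\varphi$ and $\rho$ carry feasible points and optimal solutions back and forth. They depend only on $\Gamma$.

**Remark 3** None of the three hypotheses can simply be dropped.

(i) *Scalar variables.* Let $X\subset\mathbb R^2$ consist of three unit segments joined at a point $o$, with tips $a,b,c$. Let $\Gamma$ consist of the path distances to the points of $X$. They are convex along geodesics, so $\Gamma$ is gap-free. Suppose that (7) holds with $I$ a convex set of any dimension. Then $\varphi\circ\rho$ is the identity, and $\varphi$ sends midpoints to midpoints. The point $\frac12\rho(a)+\frac14\rho(b)+\frac14\rho(c)$ is then sent both to $o$ and to the midpoint of $o$ and $a$, which is impossible.

(ii) *Condition B.* Let $g:[0,1]\to[0,1]^2$ be a continuous surjection, and let $\Gamma=\{\pm g_1,\pm g_2\}$. This family is gap-free. But (7) would make $g\circ\varphi$ an affine map of an interval onto the square.

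(iii) *Assumption A.* Let $X=\mathbb R$ and $\Gamma=\{x,g(x)\}$, where $g$ is continuous, strictly increasing and Lipschitz on no interval. Taking coordinatewise minima shows that (4) is convex. But (7) would force $I$ to be nondegenerate and $g=(g\circ\varphi)\circ\varphi^{-1}$ to be locally Lipschitz inside $\varphi(I)$.

### 2.3 On complexity

Let $X=[0,1]^d$, and fix a finite family $\Gamma$ of polynomials with rational coefficients. An input of the problem $\mathrm{FEAS}(\Gamma)$ consists of $\Gamma$-functions $F_1,\dots,F_m$, each with rational weights of sum at most $1$, rational bounds $b_i$, and a rational $\epsilon\in(0,1]$. One must answer "yes" if the system $F_i\le b_i$ has a solution, and "no" if the system $F_i\le b_i+\epsilon$ has none.

**Theorem 4** *Let $X$ and $\Gamma$ be as above.*

*(a) If $\Gamma$ is gap-free, then $\mathrm{FEAS}(\Gamma)$ can be solved in time polynomial in the input size and $1/\epsilon$.*

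*(b) Otherwise $\mathrm{FEAS}(\Gamma)$ is NP-hard for some fixed $\epsilon>0$.*

The proof is in Appendix D. Suppose that NP-hard problems have no polynomial algorithm. Then, for $d=1$ and under Condition B, the families that are tractable in the sense of (a) are exactly those satisfying (7). For these classes, this gives a precise form to Rockafellar's view [17] that convexity is the watershed of optimization.

## 3 The homogeneous case

We now take $X=\mathbb R$ and suppose that, for some $p>0$, every $f\in\Gamma$ satisfies $f(tx)=t^pf(x)$ for all $t>0$. Write $x_\pm:=\max(\pm x,0)$.

**Theorem 5** *Suppose in addition that $|x|^p\in\Gamma$ and that some $f\in\Gamma$ is not constant on $\{-1,1\}^k$. Then $\Gamma$ is gap-free if and only if there are constants $a_\pm\ge0$ and $c_\pm\in\mathbb R$ such that (7) holds with*

$$\varphi(u)=a_+u_+^{1/p}-a_-u_-^{1/p},\qquad\rho(x)=c_+x_+^p+c_-x_-^p,\qquad I=\rho(\mathbb R).\tag{8}$$

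**Proof:** Only necessity needs proof. Assumption A and Condition B hold, so Theorem 2 provides $I_0,\varphi_0,\rho_0$. The function $W:=|\varphi_0|^p$ is convex, and $W(\rho_0(x))\le|x|^p$. Taking $x=0$ and translating $I_0$, we may assume that $\varphi_0(0)=0$. Since $W$ is convex and positive away from $0$, we have $|\rho_0(x)|\le c(1+|x|^p)$ for some constant $c$.

For $f\in\Gamma$ put $g:=f\circ\varphi_0$. As $g$ is convex and $g(0)=0$, the quotient $g(tu)/t$ is nondecreasing in $t>0$.

Let $I_\infty$ be the set of $u$ such that $tu\in I_0$ for all $t>0$ and $W(tu)/t$ is bounded. It is $\{0\}$, a closed half-line or $\mathbb R$. On $I_\infty$ the limit

$$\varphi(u):=\lim_{t\to\infty}t^{-1/p}\varphi_0(tu)$$

exists. It has the form (8), with a positive coefficient for each half-line in $I_\infty$. Moreover $f(\varphi(u))=\lim_{t\to\infty} g(tu)/t$ is convex on $I_\infty^k$.

Put $\rho_l(x):=\rho_0(l^{1/p}x)/l$ for $l=1,2,\dots$, and let $\rho_\infty$ be a cluster point of this sequence for pointwise convergence. For $0<t\le l$,

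$$g(t\rho_l(x))/t\le g(l\rho_l(x))/l\le f(x).$$

The map $\rho_\infty$ can take a positive (negative) value only if $I_0$ is unbounded above (below). So $t\rho_\infty$ has values in $I_0$, and continuity gives $g(t\rho_\infty(x))/t\le f(x)$ for all $t>0$. The case $g=W$ shows that $\rho_\infty$ has values in $I_\infty$. Letting $t\to\infty$ shows that $\varphi\circ\rho_\infty$ is improving.

The maps $\rho:\mathbb R\to I_\infty$ for which $\varphi\circ\rho$ is improving therefore form a nonempty set. This set is convex, and it is compact for pointwise convergence because $|\varphi(\rho(x))|\le|x|$. It is preserved by the commuting continuous linear maps $\rho\mapsto t^{-p}\rho(t\,\cdot)$, $t>0$. By the Markov–Kakutani theorem these have a common fixed point, which has the form (8). ♠

If $\Gamma$ consists of $|x|^p$ and finitely many rational forms of degree $p$, the criterion is a first-order sentence over the reals. Under the hypotheses of Theorem 5, Tarski's algorithm thus decides whether a gap ever occurs, although $n$ and $m$ are unbounded.

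### 3.1 Example: Quadratic and quartic forms

**Corollary 6** *A family of quadratic forms in scalar variables that contains $x^2$ is gap-free if and only if either all its members are positive semidefinite, or all have nonpositive off-diagonal entries.*

**Proof:** In the first case (7) holds with $\varphi=\rho=0$. In the second it holds with $\varphi(u)=\sqrt u$ and $\rho(x)=x^2$.

Conversely, let the family be gap-free. If every form is constant on $\{-1,1\}^k$, then all are diagonal. Otherwise Theorem 5 applies. If $\varphi$ vanishes on $I$, then $f\ge f(0)=0$ for every $f$. If not, $\varphi$ is a nonzero multiple of $\sqrt{|u|}$ on a half-line in $I$. Then $\sum q_{ij}\sqrt{u_iu_j}$ is convex on the orthant for each form $(q_{ij})$. Restricting to two coordinates gives $q_{ij}\le0$ for $i\ne j$. ♠

In higher degree the answer is no longer a sign condition. Consider

$$\Gamma_c=\{x^4,\ c\,x^2y^2-x^3y-xy^3\}.$$

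The second form takes negative values, and $x\mapsto|x|$ is improving. By Theorem 5, $\Gamma_c$ is gap-free exactly when $cu^{1/2}-u^{3/4}-u^{1/4}$ is convex for $u>0$. This says that $4c\le3(u^{1/4}+u^{-1/4})$ for all $u>0$. So $\Gamma_c$ is gap-free if and only if $c\le3/2$.

## References

[1] M. Avriel and I. Zang. Generalized arcwise-connected functions and characterizations of local-global minimum properties, *J. Optim. Theory Appl. 32*, pp. 407–425, 1980.

[2] G. Basso. Extending and improving conical bicombings, arXiv:2005.13941, 2020.

[3] G. Basso and B. Miesch. Conical geodesic bicombings on subsets of normed vector spaces, *Adv. Geom. 19*, pp. 151–164, 2019.

[4] A. Ben-Tal. On generalized means and generalized convex functions, *J. Optim. Theory Appl. 21*, pp. 1–13, 1977.

[5] M. Bodirsky, P. Jonsson and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints, *Log. Methods Comput. Sci. 8*(4), 2012.

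[6] V. Chandrasekaran, T. Duff, J.I. Rodriguez and K. Shu. Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112, 2025.

[7] D. Descombes and U. Lang. Convex geodesic bicombings and hyperbolicity, *Geom. Dedicata 177*, pp. 367–384, 2015.

[8] R.J. Duffin, E.L. Peterson and C. Zener. *Geometric Programming*, Wiley, New York, 1967.

[9] K. Fan. Minimax theorems, *Proc. Nat. Acad. Sci. USA 39*, pp. 42–47, 1953.

[10] I.L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc. 3*, pp. 170–174, 1952.

[11] M. Hayashi and H. Komiya. Perfect duality for convexlike programs, *J. Optim. Theory Appl. 38*, pp. 179–189, 1982.

[12] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, *Comput. Optim. Appl. 26*, pp. 143–154, 2003.

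[13] V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs, *SIAM J. Comput. 44*, pp. 1–36, 2015.

[14] J.B. Lasserre. Duality and randomization in nonlinear programming, *ANZIAM J. 42* (E), pp. E27–E68, 2001.

[15] D. Li, Z.Y. Wu, H.W.J. Lee, X.M. Yang and L.S. Zhang. Hidden convex minimization, *J. Global Optim. 31*, pp. 211–233, 2005.

[16] T. Rapcsák. Geodesic convexity in nonlinear optimization, *J. Optim. Theory Appl. 69*, pp. 169–183, 1991.

[17] R.T. Rockafellar. Lagrange multipliers and optimality, *SIAM Review 35*, pp. 183–238, 1993.

[18] J. Thapper and S. Živný. The complexity of finite-valued CSPs, *J. ACM 63*(4), 2016.

[19] Y. Xia. A survey of hidden convex optimization, arXiv:1902.10921, 2019.

## A Proof of Theorem 1: (a) implies (b)

Throughout the appendices, $\lim_\omega$ is the limit along a fixed free ultrafilter on the positive integers.

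**(i) Removing the randomization.** Let $S$ be any set and let $x^1,\dots,x^N\in X^S$. We claim that some $z\in X^S$ satisfies

$$f(z_s)\le\frac1N\sum_{l=1}^N f(x^l_s)\qquad\text{for all }f\in\Gamma,\ s\in S^k.\tag{9}$$

Take finitely many functions $F_1,\dots,F_m$ of the form $z\mapsto f(z_s)$, and let $c_i$ be the average of $F_i$ over the $x^l$. We show by induction on $j$ that, for every $\epsilon>0$, the system $F_i<c_i+\epsilon$, $i\le j$, has a solution. There is nothing to prove for $j=0$. If the assertion holds for $j-1$, the problem

$$\inf\{F_j\mid F_i\le c_i+\epsilon/2,\ i<j\}$$

is strictly feasible. Averaging its Lagrangian over the $x^l$ gives $\sup\mathrm D\le c_j$. Hence $\inf\mathrm P\le c_j$, which is the assertion for $j$.

We may include $w(z_a)$ among the $F_i$ for every variable $a$ that occurs. Compactness of $\prod_{a\in S}\{w\le1+\max_lw(x_a^l)\}$ then gives (9).

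Take $S=X^N$, and let the $x^l$ be the coordinate projections. We obtain a map $\alpha:X^N\to X$ that satisfies (5) on $X$. It need not satisfy $\alpha(x,\dots,x)=x$.

**(ii) The set $C$.** The improving maps $X\to X$ form a nonempty closed subset of the compact space $\prod_{x\in X}\{w\le w(x)\}$. Write $r'\le r$ if $f\circ r'\le f\circ r$ for all $f\in\Gamma$. The sets $\{r'\mid r'\le r\}$ are closed, so every chain has a lower bound. By Zorn's lemma there is a minimal $r$ for this preorder.

Let $R:=r(X)$, and let $C$ be its closure. If $e:R\to X$ is improving, then $e\circ r\le r$. Minimality therefore gives

$$f(e(x))=f(x),\qquad f\in\Gamma,\quad x\in R^k.\tag{10}$$

**(iii) Means on $C$.** The map $e(x):=r(\alpha(x,\dots,x))$ is improving and sends $R$ into $R$. So (10) holds for $e$ and its iterates. Fix a finite set $A\subseteq R$, and put $K:=\{w\le\max_Aw\}$. The set $R\cap K$ is invariant under $e$, and $K$ is compact. Hence there are integers $p_j<q_j$ with $|e^{q_j}(x)-e^{p_j}(x)|\to0$ for all $x\in A$. By (10) and uniform continuity on $K^k$,

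$$f(e^{q_j-p_j}(x),a)-f(x,a)=f(e^{q_j}(x),e^{p_j}(a))-f(e^{p_j}(x),e^{p_j}(a))\to0,$$

uniformly in $x\in A$ and $a\in(R\cap K)^{k-1}$. The same holds in every argument position.

The map $e^{q_j-p_j-1}\circ r\circ\alpha:A^N\to R\cap K$ satisfies (5) on $A$, and its value at $(x,\dots,x)$ is $e^{q_j-p_j}(x)$. Change this value to $x$. For each $f$, inequality (5) then holds up to an error that tends to $0$. A convergent subsequence yields a map $A^N\to C$ that satisfies (5) exactly and sends $(x,\dots,x)$ to $x$.

A finite subset of $C$ can be approximated by finite subsets of $R$. The values stay bounded by (5) for $w$, so such a map exists for every finite $A\subseteq C$. Its value at $(x_1,\dots,x_N)$ lies in the compact set $C\cap\{w\le\max_lw(x_l)\}$. Tychonoff's theorem now gives a mean of order $N$ on $C$, for every $N$.

**(iv) Symmetry.** A *section* is a function on $C$ obtained from some $f\in\Gamma$ by fixing all arguments but one at points of $C$. Two points of $C$ are *equivalent* if all sections agree on them. Replacing arguments by equivalent ones does not change any $f$ on $C^k$. Since a mean sends $(x,\dots,x)$ to $x$, it also satisfies Jensen's inequality for every section.

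We use an iteration like the symmetrization of midpoints in [3]. Let $\beta^0$ be a mean of order $N$, and let $B$ be a mean of order $N!$. For $x\in C^N$, write $x_\sigma$ for its rearrangement by a permutation $\sigma$, and define

$$\beta^{j+1}(x):=B\big((\beta^j(x_\sigma))_\sigma\big).$$

Each $\beta^j$ is a mean. Fix $x$ and a section $u$, and let $c_j$ be the average of $u(\beta^j(x_\sigma))$ over $\sigma$. The numbers $c_j-u(\beta^{j+1}(x_\sigma))$ are nonnegative and have average $c_j-c_{j+1}$. The sequence $c_j$ is thus nonincreasing. It is bounded, so all these numbers tend to $0$.

Consequently the mean $\beta^\infty:=\lim_\omega\beta^j$ takes equivalent values at all rearrangements of $x$. Choose one tuple $\hat x$ in each class of rearrangements. Then $\beta_N(x):=\beta^\infty(\hat x)$ is a symmetric mean. ♠

## B Proof of Theorem 1: (b) implies (c)

Sections and equivalence are defined as in Appendix A(iv). Let $Z\subseteq C^3$ be the closure of the graph of $\beta_2$. It is symmetric in its first two coordinates and contains all triples $(z,z,z)$. By continuity,

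$$f(z)\le\tfrac12[f(z^-)+f(z^+)]\quad\text{if }(z_j^-,z_j^+,z_j)\in Z\text{ for }j=1,\dots,k.\tag{11}$$

For discrete curves in which each point is the mean of its neighbours, (11) gives convexity only in directions with entries $0,\pm1$. The steps chosen below give all directions.

**(i) The steps.** For an integer $L\ge3$, let $M$ be the $L$-th power of the product of the odd primes up to $L$, and let $T:=M^2$. Let $h(n)$ be the largest divisor of $M$ whose square divides $n$. Then $h$ has period $T$. Put $V:=\sum_{n=0}^{T-1}h(n)^2$. We claim that, for fixed odd integers $v,v'$,

$$\lim_{L\to\infty}\frac1V\sum_{n=0}^{T-1}h(v^2n)\,h(v'^2n)=|vv'|.\tag{12}$$

Give $n\in\mathbb Z/T$ the probability $h(n)^2/V$. For a prime $q\mid M$, let $e_q$ be its exponent in $h(n)$. By the Chinese remainder theorem, the probability that $e_q=e$ is proportional to $1-q^{-2}$ for $0\le e<L$, and to $1$ for $e=L$. Each value thus has probability at most $2/L$.

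If $q$ has exponent $a_q$ in $v$, its exponent in $h(v^2n)$ is $\min(L,e_q+a_q)$. Hence $h(v^2n)\le|v|h(n)$. Equality holds when $L\ge|v|$ and $e_q\le L-a_q$ for all $q\mid v$, an event whose probability tends to $1$. The same is true for $v'$, and (12) follows.

We keep $L$ fixed until step (v). Consider a walker on $\mathbb Z\times\mathbb Z/T$ that goes from $(i,n)$ to $(i\pm h(n),n+1)$ with equal probabilities. We call $i$ its position and $n$ its clock. Its displacement $\xi$ over one period is bounded and symmetric, with variance $V$.

The integer $H:=\sum_{n=0}^{T-1}h(n)$ is odd, and $h(1)=1$. So $\xi$ takes the coprime values $H$ and $H-2$. The walk with increments $\xi$ is therefore irreducible and recurrent on $\mathbb Z$. It follows that the chain on $\mathbb Z\times\mathbb Z/T$ is irreducible and recurrent too.

**(ii) Randomized discrete curves.** Fix $x,y\in C$, and let $K:=C\cap\{w\le\max(w(x),w(y))\}$. This compact set is stable under $\beta_2$. For probability measures on $K$, write $\mu\in\mu^-\star\mu^+$ if there is a random triple $(z^-,z^+,z)\in Z\cap K^3$ in which $z^-,z^+$ are independent with laws $\mu^-,\mu^+$, and $z$ has law $\mu$.

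This correspondence has convex values and a closed graph for weak convergence. Its values are nonempty for finitely supported $\mu^\pm$, and hence for all $\mu^\pm$ by compactness.

The Kakutani–Fan–Glicksberg theorem [10] states that a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. For every $N$ it gives measures $\mu^N_{i,n}$, equal to $\delta_x$ for $i\le0$ and to $\delta_y$ for $i\ge N$, such that

$$\mu^N_{i,n}\in\mu^N_{i-h(n),\,n+1}\star\mu^N_{i+h(n),\,n+1},\qquad0<i<N,\quad n\in\mathbb Z/T.\tag{13}$$

If $x=y$ we take all of them equal to $\delta_x$.

We also need a smoothed version. The weights $\kappa(j):=2\,\mathbb E(\xi-|j|)_+/V$, $j\in\mathbb Z$, have finite support and sum $1$. Let $\Delta$ denote the centered second difference. For any sequence $g$ and any integer $a\ge0$,

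$$g(i+a)+g(i-a)-2g(i)=\sum_j(a-|j|)_+\,\Delta g(i+j).$$

It follows that

$$\mathbb E\,g(i+\xi)-g(i)=\tfrac V2\,\Delta(\kappa*g)(i).\tag{14}$$

Put $\nu_i^N:=\sum_j\kappa(j)\mu^N_{i+j,0}$.

**(iii) The randomization disappears.** Fix $t\in(0,1)$, and let $\mu_{j,n}:=\lim_\omega\mu^N_{\lfloor tN\rfloor+j,\,n}$. These measures satisfy (13) at every state. For a section $u$, the function $(j,n)\mapsto\int u\,d\mu_{j,n}$ is bounded, and it is subharmonic for the walker by (11). By recurrence it is constant.

Hence the inequality $u(z)\le\frac12[u(z^-)+u(z^+)]$ is almost surely an equality for each of the random triples in (13). By independence, the variance of $u$ at a state is a quarter of the sum of its variances at the two next states. The supremum of these variances is finite and at most half of itself, so it is zero.

All points in the supports of the $\mu_{j,n}$ are therefore equivalent. Choose one of them and call it $\gamma^L_{xy}(t)$. The measure $\lim_\omega\nu^N_{\lfloor tN\rfloor}$ is carried by points equivalent to it.

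A walker started at position $i\in(0,N)$ leaves this interval on the right with a probability $\theta$ satisfying $|\theta N-i|\le M$, by optional stopping. Subharmonicity gives $\int u\,d\mu^N_{i,0}\le(1-\theta)u(x)+\theta u(y)$. In the limit,

$$u(\gamma^L_{xy}(t))\le(1-t)u(x)+t\,u(y)\qquad\text{for every section }u.\tag{15}$$

**(iv) Coupling $k$ walkers.** Fix $f\in\Gamma$ and pairs $(x_j,y_j)$, $j=1,\dots,k$. Each pair has its compact set $K_j$, its measures (13) and its own walker. The *value* of a configuration of the walkers is the integral of $f$ against the product of the measures at their states.

A *move* selects some walkers with positions in $(0,N)$, and a sign $\sigma_j$ for each of them. It draws a single fair sign $\varepsilon$ and sends each selected walker from $(i_j,n_j)$ to $(i_j+\varepsilon\sigma_jh(n_j),n_j+1)$. The others keep their positions and clocks.

A move does not decrease the expected value. To see this, take independent triples, given by (13) for the selected walkers and of the form $(z,z,z)$ for the others. Exchange the first two entries when $\sigma_j=-1$, and integrate (11).

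Let $v\in\mathbb Z^k$ have odd entries. Start all clocks at $0$, and play rounds $n=0,\dots,T-1$. In each round:

1. all walkers make one common move, with $\sigma_j=\operatorname{sgn}v_j$;
2. then each walker $j$ makes $v_j^2-1$ moves alone.

At the start of round $n$, clock $j$ shows $v_j^2n$. At the end all clocks show $0$ again. The total displacement $\eta\in\mathbb Z^k$ is bounded and centered, and its law depends neither on $N$ nor on the starting positions. Its covariance matrix $\Sigma^L$ has entries

$$\Sigma^L_{jj}=v_j^2V,\qquad\Sigma^L_{jl}=\operatorname{sgn}(v_jv_l)\sum_{n=0}^{T-1}h(v_j^2n)h(v_l^2n)\quad(j\ne l).$$

By (12), $\Sigma^L/V\to vv^{\mathsf T}$ as $L\to\infty$.

For $i\in\mathbb Z^k$, let $g_N(i)$ be the integral of $f$ against the product of the smoothed measures $\nu^N_{i_j}$ of the $k$ pairs. Averaging over starting positions with the weights $\kappa$, we find a constant $c=c(L,v)$ such that

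$$g_N(i)\le\mathbb E\,g_N(i+\eta),\qquad i\in[c,N-c]^k.\tag{16}$$

Running a single walker for one period and using (14) shows also that $g_N$ has nonnegative second differences in each coordinate on this box.

**(v) Passing to the limit.** Let $B:=\max|f|$ on $K_1\times\dots\times K_k$, so that $|g_N|\le B$. By separate convexity, the first differences of $g_N$ on $[\delta N,(1-\delta)N]^k$ are at most $4B/(\delta N)$ in absolute value, for fixed $\delta>0$ and large $N$. Together with (iii), this shows that $g_N(\lfloor Nt\rfloor)$ converges along $\omega$, locally uniformly on $(0,1)^k$, to

$$G^L(t):=f\big(\gamma^L_{x_1y_1}(t_1),\dots,\gamma^L_{x_ky_k}(t_k)\big).$$

The functions $G^L$ are locally Lipschitz, with constants independent of $L$.

Let $\chi\ge0$ be smooth with compact support in $(0,1)^k$. For large $N$, multiplying (16) by $\chi(i/N)$ and summing gives

$$\sum_ig_N(i)\big[\mathbb E\,\chi((i-\eta)/N)-\chi(i/N)\big]\ge0.$$

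Multiply by $N^{2-k}$, use Taylor's formula and take the limit in $N$. We get

$$\int G^L\sum_{j,l}\Sigma^L_{jl}\,\partial_j\partial_l\chi\ \ge0.\tag{17}$$

Now define $\gamma_{xy}(t):=\lim_\omega\gamma^L_{xy}(t)$ for $0<t<1$, the limit being in $L$, and put $\gamma_{xy}(0):=x$ and $\gamma_{xy}(1):=y$. These curves depend neither on $f$ nor on $v$. They satisfy (15), and $\gamma_{xx}\equiv x$.

Let $G$ be the function (6). Then $G^L\to G$ along $\omega$, locally uniformly on $(0,1)^k$. Dividing (17) by $V$ and taking the limit gives

$$\int G\,(v\cdot\nabla)^2\chi\ge0.$$

Real multiples of vectors with odd entries are dense in $\mathbb R^k$, so this holds for every $v\in\mathbb R^k$. The continuous function $G$ has a positive semidefinite distributional Hessian, and is thus convex on $(0,1)^k$.

**(vi) The boundary.** Let $s,t\in[0,1]^k$, and put $g(\theta):=G((1-\theta)s+\theta t)$. An argument whose parameter stays at $0$ or at $1$ can be regarded as a constant curve evaluated at $1/2$. So $g$ is convex on $(0,1)$ by (v).

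For small $\theta$, replace each argument with $s_j\in\{0,1\}$ by the corresponding endpoint, one at a time. By (15), each replacement lowers the value by at most $2B\theta$. The resulting function of the remaining parameters is continuous near $s$, by (v) applied with constant curves. Hence $\limsup_{\theta\downarrow0}g(\theta)\le g(0)$. The same argument applies at $\theta=1$, so $g$ is convex on $[0,1]$. ♠

## C Proof of Theorem 2

Take $C$, $r$ and $\gamma$ from Theorem 1(c). If $x,y\in C$ are equivalent, then every $f$ is constant on $\{x,y\}^k$. So by Condition B the sections separate the points of $C$.

Write $x\preceq y$ if $u(x)\le u(y)$ for all sections $u$. This is a partial order. Its lower sets are compact, because $w$ is a section. By Zorn's lemma, each $x\in C$ admits a minimal point $\pi(x)\preceq x$. Replacing arguments one at a time shows that $\pi$ is improving. Let $J$ be the set of minimal points.

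**(i) The curves.** For any $x,y\in C$, the curve $\gamma=\gamma_{xy}$ stays in a compact set, and $u\circ\gamma$ is convex for every section $u$. Suppose that $t_l\to t$ and $\gamma(t_l)\to z$. If $0<t<1$, all sections agree at $z$ and $\gamma(t)$, so $z=\gamma(t)$. Thus $\gamma$ is continuous on $(0,1)$. This step does not use $d=1$.

Now let $x<y$ lie in $J$. If $t=0$, convexity gives $z\preceq x$, so $z=x$. The case $t=1$ is the same, and $\gamma$ is continuous on $[0,1]$.

If $\gamma(s)=\gamma(t)=z$ with $s<t$, convexity gives $z\preceq x$ and $z\preceq y$. Then $x=z=y$, which is false. Hence $\gamma_{xy}$ is an increasing homeomorphism of $[0,1]$ onto $[x,y]$. In particular $[x,y]\subseteq C$.

**(ii) $J$ is an interval.** Let $x<z<y$ with $x,y\in J$, and let $z':=\pi(z)$. Suppose that $z'>z$. Every section $u$ is convex along $\gamma_{xz'}$ and has $u(z')\le u(z)$. Therefore $u(z)\le u(x)$, which contradicts the minimality of $x$. Similarly $z'<z$ is impossible. So $z\in J$.

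**(iii) A common parameter.** If $J$ is a point, the theorem is immediate. Otherwise exhaust $J$ by increasing nondegenerate intervals $[x_l,y_l]$, and fix $c_0<c_1<c_2$ in the first one. Let $\psi_l$ be the inverse of $\gamma_{x_ly_l}$, normalized affinely so that $\psi_l(c_0)=0$ and $\psi_l(c_2)=1$. By (6), $f\circ\psi_l^{-1}$ is jointly convex for every $f\in\Gamma$.

Any two points $a<b$ of $J$ are incomparable, so some section $u$ has $u(b)>u(a)$. Comparing slopes of the convex function $u\circ\psi_l^{-1}$ gives

$$0\le\psi_l(z')-\psi_l(z)\le[\psi_l(b)-\psi_l(a)]\,\frac{u(z')-u(z)}{u(b)-u(a)}\tag{18}$$

whenever $a<b\le z<z'$ lie in $[x_l,y_l]$. The same inequality holds for $z<z'\le a$, using instead a section with $u(b)<u(a)$. Neither section depends on $l$.

Apply (18) with $(a,b)=(c_0,c_1)$ to the right of $c_1$, and with $(a,b)=(c_1,c_2)$ to the left. This shows that the $\psi_l$ are bounded and equicontinuous on compact subintervals of $J$. A subsequence converges uniformly on each of them to a continuous nondecreasing function $\psi$, which also satisfies (18).

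If $\psi(a)=\psi(b)$ for some $a<b$, then (18) makes $\psi$ constant on $J$. This is impossible, since $\psi(c_2)-\psi(c_0)=1$. So $\psi$ is strictly increasing. Set

$$I:=\psi(J),\qquad\varphi:=\psi^{-1},\qquad\rho:=\psi\circ\pi\circ r.$$

Then $\varphi\circ\rho=\pi\circ r$ is improving. For $x,y\in J^k$ and $\theta\in[0,1]$, the points

$$z^l:=\psi_l^{-1}\big((1-\theta)\psi_l(x)+\theta\psi_l(y)\big)$$

lie coordinatewise between $x$ and $y$, and satisfy $f(z^l)\le(1-\theta)f(x)+\theta f(y)$. Along the subsequence they converge to $\varphi((1-\theta)\psi(x)+\theta\psi(y))$. Hence $f\circ\varphi$ is convex on $I^k$. ♠

## D Proof of Theorem 4

**(a)** We use the basic linear relaxation of [13] on a grid. Choose a rational grid $Y\subset X$ with $O(\epsilon^{-d})$ points, such that rounding to $Y$ changes each $f\in\Gamma$ by at most $\epsilon$.

The unknowns are a probability measure $\mu_a$ on $Y$ for each variable $x_a$, and a probability measure $\pi_j$ on $Y^k$ for each term $f_j(x_{s_j})$. We require the $l$-th marginal of $\pi_j$ to be $\mu_{s_j(l)}$. We also require $F_i\le b_i+\epsilon$, with each term replaced by $\int f_j\,d\pi_j$. This is a linear system of polynomial size. We answer "yes" if it is feasible.

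If the system $F_i\le b_i$ has a solution, the Dirac measures of its rounding solve the linear system.

Conversely, a feasible linear system has a rational solution, say with common denominator $N$. Each $\mu_a$ is then the empirical measure of a list of $N$ points. Apply $r$ and then $\beta_N$ from Theorem 1(b) to this list, and call the result $z_a$. Each $\pi_j$ is the empirical measure of $N$ tuples whose $l$-th entries rearrange the list of $s_j(l)$. Symmetry and (5) give $f_j(z_{s_j})\le\int f_j\,d\pi_j$. Thus $F_i(z)\le b_i+\epsilon$ for all $i$, and the answer "yes" is permitted.

**(b)** We first build a variable with two possible values, and then reduce from 3-SAT (compare [5]).

Take a strictly feasible problem with a gap, in $n_0$ variables. Let $\Phi:X^{n_0}\to\mathbb R^q$ list the terms $f(x_s)$ that occur in it, and let $S$ be the compact image of $\Phi$. Since (4) is not convex, neither is $S+\mathbb R^q_+$. Hence some $u\in\operatorname{conv}S$ satisfies $\max_i(s_i-u_i)>0$ for all $s\in S$.

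Put $\Lambda(v):=\max_iv_i+\theta\sum_iv_i$, with $\theta>0$ so small that $\Lambda(s-u)>0$ on $S$. Let $u^*$ minimize $\Lambda(\cdot-u)$ on $\operatorname{conv}S$. The minimum is at most $0$, so $u^*\notin S$. By the optimality condition, $u^*$ minimizes $v\mapsto\lambda\cdot v$ on $\operatorname{conv}S$ for some subgradient $\lambda$ of $\Lambda$. All entries of $\lambda$ are at least $\theta$.

Let $c:=\lambda\cdot u^*$. The compact set

$$S_0:=\{s\in S\mid\lambda\cdot s\le c\}=\{s\in S\mid\lambda\cdot s=c\}$$

has $u^*$ in its convex hull, so it is not convex. It therefore contains two distinct points $s^0,s^1$ such that the open segment between them misses $S_0$.

Call an affine function *positive* if all its linear coefficients are positive. On the hyperplane $\lambda\cdot v=c$, every affine function agrees with a positive one: add a large multiple of $\lambda\cdot v-c$. Since a segment is a polyhedron, there are finitely many positive functions $\ell_j$, including $\lambda\cdot v-c$, such that

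$$\{s\in S\mid\ell_j(s)\le0\text{ for all }j\}=\{s^0,s^1\}.$$

There are also positive functions $\tau_0,\tau_1$ with $\tau_b(s^b)=0$ and $\tau_b(s^{1-b})=1$. By compactness, there is a rational $\delta\in(0,\frac12]$ such that $\max(\tau_0(s),\tau_1(s))\ge0.9$ whenever $s\in S$ and all $\ell_j(s)\le\delta$.

Given a 3-SAT formula, introduce a block $x^a\in X^{n_0}$ for each Boolean variable $a$, with the constraints $\ell_j(\Phi(x^a))\le0$. Give the literal "$a=b$" the penalty $\tau_b(\Phi(x^a))$. For each clause, require that its three penalties have sum at most $2$. All these constraints are upper bounds on $\Gamma$-functions.

A satisfying assignment gives a solution of this system. Conversely, suppose that the constraints hold to within $\delta$. Assign to $a$ a value $b$ with $\tau_{1-b}(\Phi(x^a))\ge0.9$. A false clause would have total penalty at least $2.7>2+\delta$. So the formula is satisfied.

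The coefficients come from a fixed finite list. Replace them by rationals, keeping the weights positive and changing each constraint function by at most $\delta/3$. Then relax each bound by $\delta/3$. The new system is solvable if the formula is satisfiable, and is not solvable to within $\delta/3$ otherwise. Dividing by a fixed constant makes the weights in each constraint sum to at most $1$. This proves NP-hardness for a fixed $\epsilon>0$. ♠
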